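# A sharp threshold for nonparametric circular regression with mixed covariates and crossed subject and room effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an orientation experiment, each response may be rotated by an unknown angle attached to the subject and by another attached to the room. We determine how these rotations affect nonparametric circular regression with continuous and categorical covariates. Suppose that $n\ge N_1+N_2$ trials are allocated at random to $N_1$ subjects and $N_2$ rooms, and that the errors have mean resultant length $\ell$. Put $\tau=n\ell^2/\sqrt{N_1N_2}$. For von Mises, wrapped normal and wrapped Cauchy errors, among others, the usual minimax rate is attainable under arbitrary rotations if and only if $\liminf\tau>1$. For $\tau<1$, uniform rotations leave a bounded amount of information about the regression function, however large the sample. If the rotations have mean resultant length at least $\rho$, the effective sample size is of order $n\rho^4$ below the threshold and $n$ above it. A kernel estimator that ignores subjects and rooms is therefore rate optimal below the threshold and can be arbitrarily inefficient above it. In the latter case, a reweighted kernel estimator attains the optimal rate in polynomial time. A likelihood method attains it even when the covariates are confounded with the effects and the error law is unknown.

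**Keywords:** Circular data; Crossed effects; Kernel smoothing; Lebedev–Milin inequality; Minimax rates; Phase transition.

## 1 Introduction

Measurements of perceived direction are usually repeated on the same individuals and in the same places. A participant may point consistently to one side, and the layout of a room may deflect everyone who enters it. The scientific interest lies in how direction depends on the task and on the sensory condition. That dependence must be separated from many rotations, each of which may be observed only a few times.

Kernel regression for circular responses was developed by Di Marzio et al. (2013). It was extended to several covariates and to spatially correlated errors by Meilán-Vila et al. (2021a,b), and Nguyen et al. (2023) obtained pointwise minimax results. Francisco-Fernández and Meilán-Vila (2026) added categorical covariates through the product kernels of Racine and Li (2004) and analyzed a spatial updating experiment. Their analysis pools all trials. They leave open the incorporation of subject and room effects and the impact of these effects on inference. Parametric models for clustered angles exist (e.g., Rivest and Kato, 2019), but we know of no minimax theory for circular regression with crossed effects.

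For a real response, the effects can be projected out. This leaves more than $n-N_1-N_2$ degrees of freedom, whatever the error variance. On the circle only integer combinations of responses are meaningful, and we show that the outcome is different. An arbitrarily small change in the error concentration can turn a problem with the usual rate into one with no uniformly consistent estimator.

The closest earlier work concerns the recovery of the rotations when there is no regression function, which is known as angular synchronization (Singer, 2011). Our threshold has the Kesten–Stigum form familiar from block models (Decelle et al., 2011). Mossel et al. (2015) proved that the two parameters of the symmetric two-block model are consistently estimable above this threshold and not below it. Massoulié (2014), Hopkins and Steurer (2017) and Stephan and Massoulié (2020) obtained partial recovery of latent variables in sparse graphs above it. Perry et al. (2016) proved second moment lower bounds for dense synchronization models. These results do not treat an unknown regression function or its rate of estimation.

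This paper contributes:

1. an explicit bound on the total information below the threshold, valid at every sample size;
2. minimax rates on both sides of the threshold, uniformly in the dispersion of the effects, and a proof that the usual rate fails at the threshold itself;
3. a polynomial-time kernel estimator that is rate optimal above the threshold and allows covariate-dependent concentration;
4. the same rate, above the same threshold, under unknown confounding and an arbitrary error law.

The first result uses the Lebedev–Milin inequality to control all harmonics of the error density at once. This inequality has also been used to locate phase transitions of mean-field energies on the circle (Mun and Rosenzweig, 2026). The third borrows path sums, color coding and validation from Hopkins and Steurer (2017). The fourth uses a sequential form of the affinity argument of Barron and Cover (1991).

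Section 2 presents the model, the estimator and the minimax theorem. Section 3 selects the weights of the estimator, Section 4 treats confounding, and Section 5 discusses the scope of the results. The Supplementary Material contains the formal assumptions and all proofs.

## 2 The circular regression model with crossed effects and its estimator

Let $\{(W_i,S_i,R_i,\Theta_i)\}_{i=1}^n$ be a random sample. The covariate $W=(X,Z)$ has a continuous part $X\in[0,1]^k$, $k\ge1$, and a categorical part $Z$ in a finite set $\mathcal Z$. Write $\nu$ for the uniform probability on $[0,1]^k\times\mathcal Z$. The labels $S\in\{1,\dots,N_1\}$ and $R\in\{1,\dots,N_2\}$ identify the subject and the room, and $N_1,N_2$ may depend on $n$. The model is

$$
\Theta_i=[m(W_i)+a_{S_i}+b_{R_i}+\varepsilon_i]\pmod{2\pi},\qquad i=1,\dots,n, \tag{1}
$$

where $a_s$ and $b_r$ are unknown angles and $\mathbb E[e^{\mathrm i\varepsilon}\mid W,S,R]=\ell(W)>0$.

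A constant can be moved between $m$ and the effects. We therefore use the integrated cosine loss up to one global rotation,

$$
D(\hat m,m)=\min_{\theta}\int\{1-\cos(\hat m-m-\theta)\}\,d\nu=1-\Big|\int e^{\mathrm i(\hat m-m)}d\nu\Big| .
$$

This loss retains both the shapes of the curves and the contrasts between categories.

Put $u_s=e^{\mathrm ia_s}$ and $v_r=e^{\mathrm ib_r}$. For $\rho\in[0,1]$, consider the effects that satisfy

$$
\Big|\frac1{N_1}\sum_su_s\Big|\ge\rho,\qquad \Big|\frac1{N_2}\sum_rv_r\Big|\ge\rho . \tag{2}
$$

Thus $\rho=1$ is the model without effects, up to a global rotation, and $\rho=0$ leaves the effects unrestricted. The parameter that governs the problem is

$$
\tau=\frac{n\,\mathbb E[\ell^2(W)]}{\sqrt{N_1N_2}} .
$$

For complex $N_1\times N_2$ matrices, let $\langle P,Q\rangle=(N_1N_2)^{-1}\sum_{s,r}P_{sr}\overline{Q_{sr}}$, with norm $\|\cdot\|$, and let $U=(u_sv_r)$. Given a matrix $Q$ with $\|Q\|=1$, define

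$$
\hat m_{H,Q}(x,z)=\arg\sum_{i=1}^nK_h(x,X_i)\,L_\lambda(z,Z_i)\,\overline{Q_{S_iR_i}}\;e^{\mathrm i\Theta_i}, \tag{3}
$$

where $H=(h,\lambda)$, and $K_h$ and $L_\lambda$ are a continuous and a categorical kernel. When every entry of $Q$ is one, (3) is the estimator of Francisco-Fernández and Meilán-Vila (2026), here with a boundary-corrected kernel of suitable order. We call it the *pooled* estimator.

The conditions (A1)–(A6) are stated in Section A of the Supplementary Material. In brief, (A1) requires uniform labels and $n\ge N_1+N_2$, and (A2) gives $m$ Hölder smoothness $\beta$. Condition (A3) makes the covariates and errors independent of the labels. Condition (A4) specifies a class of error laws with constant $\ell$, which contains all von Mises, wrapped normal and wrapped Cauchy laws. Condition (A5) concerns the kernels, and (A6) is used only in Section 4. Throughout,

$$
\alpha=\frac{2\beta}{2\beta+k},
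$$

and $\eta\in(0,1)$ is fixed. Constants $c,C$ and those implicit in $\asymp$ do not depend on $n$, $N_1$, $N_2$, $\rho$, $m$ or the effects. Rate statements refer to sufficiently large $n$.

**Proposition 2.1.** *Under (A1)–(A3) and (A5), for every deterministic $Q$ with $\|Q\|=1$,*

$$
\mathbb E\,D(\hat m_{H,Q},m)\le C\Big\{h^{2\beta}+\frac1{|\langle U,Q\rangle|^2\,nh^k}\Big\}.
$$

**Remark 2.1.** The weights affect only the variance term. To obtain the usual rate, it is enough that $Q$ has a nonvanishing correlation with $U$. The individual effects need not be estimated consistently.

The next result shows that, for $\tau<1$, no method can succeed against all effects.

**Proposition 2.2.** *Assume (A1), (A4) and $\tau<1$. Let the effects be independent and uniform on the circle, and let $m$ have any prior distribution. Suppose that $m$, the effects and the sample $\{(W_i,S_i,R_i,\varepsilon_i)\}$ are independent. Then, for every $n$, the mutual information between $m$ and the data is at most*

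$$
-\sum_{j\ge1}\log(1-\tau^{2j})\le\frac{\pi^2}{6}\,\frac{\tau^2}{1-\tau^2}.
$$

**Remark 2.2.** Suppose that each subject and each room appear in ten trials on average, and that $\ell=0.3$. Then $\tau=0.9$, and the whole sample carries less than $7.1$ nats about $m$, for any $n$. A linear model with the same design would retain at least 80% of its degrees of freedom. Informally, the combinations of angles that are free of the effects run along cycles of the subject–room graph. Most cycles are long, and a cycle of $j$ trials attenuates the signal by $\ell^j$.

Let $\mathcal R_n(\rho)=\inf_{\hat m}\sup\mathbb E\,D(\hat m,m)$. The supremum is over $m$ in (A2), covariate densities in (A3) and effects satisfying (2), with the error law fixed. The following theorem is our main result.

**Theorem 2.1.** *Assume (A1)–(A4). The following statements hold, uniformly in $\rho\in[0,1]$.*

*(i) If $\tau\le1-\eta$, then*

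$$
\mathcal R_n(\rho)\asymp(1+n\rho^4)^{-\alpha},
$$

*and the pooled estimator with $h=(1+n\rho^4)^{-1/(2\beta+k)}$ attains this rate.*

*(ii) If $\tau\ge1+\eta$, then*

$$
\mathcal R_n(\rho)\asymp n^{-\alpha}.
$$

*(iii) Along any sequence of designs, $\mathcal R_n(0)=O(n^{-\alpha})$ if and only if $\liminf_n\tau>1$.*

*(iv) If $\min(N_1,N_2)\ge n^{2/3}$, the minimax risk among estimators that do not use the labels is of order $(1+n\rho^4)^{-\alpha}$, for every $\tau$.*

**Remark 2.3.** The theorem quantifies the cost of a trial-level analysis. Below the threshold, no hierarchical method improves on the worst-case risk of pooling by more than a constant factor. Above it, with many subjects and rooms, pooling reduces the effective sample size by the factor $\rho^4$, and this loss is avoidable. In the example of Remark 2.2, raising $\ell$ to $0.33$ restores the rate $n^{-\alpha}$. The transition requires two crossed factors, since $N_2=1$ gives $\tau\ge\ell^2\sqrt n$.

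## 3 Weight selection

We now construct weights that are correlated with $U$ whenever $\tau\ge1+\eta$. Let $T$ be the smallest odd integer with $(1+\eta/4)^T\ge n^2$, so that $T=O(\log n)$. Given complex scores $y_1,\dots,y_{n_1}$, let $A_i$ be the $N_1\times N_2$ matrix with entry $y_i$ at $(S_i,R_i)$ and zeros elsewhere. Define

$$
P=\sum_{i_1,\dots,i_T\le n_1\ \text{distinct}}A_{i_1}A_{i_2}^*A_{i_3}A_{i_4}^*\cdots A_{i_T}. \tag{4}
$$

The entry $P_{sr}$ sums over chains of trials that join subject $s$ to room $r$. The intermediate effects cancel along each chain.

The sum can be approximated by color coding (Alon et al., 1995). Give the $n_1$ trials independent uniform colors in $\{1,\dots,T\}$, and let $B_j$ be the sum of the $A_i$ of color $j$. Starting from $G_\emptyset=I$, compute for each set $\mathcal C$ of colors

$$
G_{\mathcal C}=\sum_{j\in\mathcal C}G_{\mathcal C\setminus\{j\}}B_j ,
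$$

with $B_j^*$ in place of $B_j$ when $|\mathcal C|$ is even. Let $P^{\rm col}$ be the average of $(T^T/T!)\,G_{\{1,\dots,T\}}$ over $\lceil ne^{2T}\rceil$ independent colorings. Its computation takes $n^{O(1)}$ arithmetic operations.

Good scores depend on the unknown function $\ell e^{\mathrm im}$. A fixed approximation accuracy is enough, so Algorithm 1 tries finitely many candidates and validates them.

**Algorithm 1: Selection of the weights**

**Step 1.** Split the sample into parts of sizes $n_1,n_2,n_3$, with $n_2=n_3=\lfloor\eta n/20\rfloor$. Among the functions $\ell e^{\mathrm im}$ allowed by (A2)–(A3), fix a finite net $\mathcal G$ of radius $c_0\sqrt{\eta/10}$ in the supremum norm. Here $c_0$ is the lower bound on $\ell$ in (A3).

**Step 2.** For each $g\in\mathcal G$, compute $P^{\rm col}$ from the first part with $y_i=e^{\mathrm i\Theta_i}\overline{g(W_i)}$. Set $Q^g=P^{\rm col}/\|P^{\rm col}\|$, using the matrix of ones if $P^{\rm col}=0$.

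**Step 3.** Choose $\hat g$ to maximize $|t_g|$, where $t_g$ is the average of $e^{\mathrm i\Theta_i}\,\overline{g(W_i)\,Q^g_{S_iR_i}}$ over the second part.

**Step 4.** Compute (3) from the third part, with $Q=Q^{\hat g}$ and $h=n^{-1/(2\beta+k)}$.

**Theorem 3.1.** *Assume (A1)–(A3), (A5) and $\tau\ge1+\eta$. Algorithm 1 runs in polynomial time, and its output satisfies $\mathbb E\,D(\hat m,m)\le Cn^{-\alpha}$ for all values of the effects. The error law may be unknown and may depend on the covariates.*

**Remark 3.1.** The weights also reduce (1) to the model without effects. The proof shows that $|\langle U,Q\rangle|\ge\gamma_0$ with probability at least $1-C\gamma_0^2-o(1)$, for any fixed $\gamma_0>0$. Discard the trials of the third part with $|Q_{SR}|>2/\gamma_0$. Keep each remaining trial with probability $\gamma_0|Q_{SR}|/2$, and subtract $\arg Q_{SR}$ from its response.

The truncation changes $\langle U,Q\rangle$ by at most $\gamma_0/2$. On the event above, and given the first two parts, the retained trials are therefore i.i.d. with regression function $m$ plus a constant. The retention probability is at least $\gamma_0^2/4$, and the mean resultant length is at least $\gamma_0^2\ell(w)/4$. Bandwidth selectors and confidence procedures for independent circular data can be applied to this subsample.

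## 4 Likelihood algorithm for confounded covariates

Covariates may depend on the labels, as when target distances vary with the size of the room. Pooling then mixes $m$ with the effects, even if these are small. Condition (A6) allows a different unknown covariate density for every pair $(s,r)$, subject only to a lower bound. The errors are independent of the design and may have any law with mean resultant length $\ell$.

Algorithm 2 first adds a little artificial noise, which makes the unknown error law finite dimensional. From here on, integrals and densities on the circle or on a torus refer to the uniform probability measure.

**Algorithm 2: Integrated likelihood estimator**

**Step 1.** Fix an integer $d$ with $(1-1/d)^4\ge1-\eta/10$. Add to each response an independent angle with density

$$
\frac1d+\Big(1-\frac1d\Big)\sum_{|j|<d}\Big(1-\frac{|j|}d\Big)e^{\mathrm ij\theta},
$$

and call the result $\Theta_i$ again.

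**Step 2.** Let $\mathcal P$ be the set of densities that are trigonometric polynomials of degree less than $d$ with values in $[1/d,d]$. Let $\mathcal M$ be the Hölder ball in (A2). Take a minimal net $\mathcal N$ of $\mathcal M\times\mathcal P$, of radius $\delta=n^{-\alpha/2}$ in the supremum norm.

**Step 3.** Return the first component of a maximizer over $\vartheta=(m',p')\in\mathcal N$ of

$$
\mathcal L_n(\vartheta)=\iint\prod_{i=1}^np'\{\Theta_i-m'(W_i)-a'_{S_i}-b'_{R_i}\}\,da'\,db' .
$$

**Theorem 4.1.** *Assume (A1), (A2), (A6) and $\tau\ge1+\eta$. The output of Algorithm 2 satisfies $\mathbb E\,D(\hat m,m)\le Cn^{-\alpha}$, uniformly over the effects, the covariate densities and the error law.*

**Remark 4.1.** The lower bounds in Theorem 2.1 use uniform covariates, which (A6) permits. For unrestricted effects and errors satisfying (A4), confounding thus changes neither the threshold nor the rate above it.

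## 5 Discussion

Under random allocation, the single number $\tau$ decides whether subject and room effects can be removed from a circular regression without changing the rate. Since $n\ge N_1+N_2$ implies $\tau\ge2\ell^2$, errors with $\ell>1/\sqrt2$ are always on the favorable side. The residuals of Francisco-Fernández and Meilán-Vila (2026) have mean resultant length near $0.8$. The positive results are thus the relevant ones at their noise level, although (A1) only idealizes their design. The negative results concern diffuse responses with few trials per subject and per room.

Several questions remain. We have shown that the usual rate fails when $\tau\to1$, but we have not found the exact rate there. The threshold is proved to be necessary only for errors satisfying (A4), and laws with strong higher harmonics may permit estimation at smaller $\tau$. Designs with a fixed number of trials per subject are not covered. Both algorithms take $\eta$ and the constants of the smoothness class as known, and neither is proposed as a finished numerical method. The degree of the polynomial in Theorem 3.1 grows as $\eta\to0$, and we have no polynomial-time version of Algorithm 2.

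---

# Supplementary Material

## A Minimax theory under crossed effects: assumptions and proofs

Write $N=N_1N_2$ and $\mu=\ell e^{\mathrm im}$. For a probability measure $\xi$ on the circle, let $\xi_j=\int e^{\mathrm ij\theta}d\xi$. Fix $\beta>0$ and $0<c_0\le1\le C_0$. Let $\mathcal M$ be the set of real functions $g$ such that each $g(\cdot,z)$ has $\beta$-Hölder norm at most $C_0$ on $[0,1]^k$. The norm includes the suprema of $g$ and of its derivatives of order less than $\beta$.

**(A1)** The vectors $(W_i,S_i,R_i,\varepsilon_i)$ are i.i.d., $(S,R)$ is uniform on its $N$ possible values, and $N_1+N_2\le n$.

**(A2)** $m\in\mathcal M$.

**(A3)** $(W,\varepsilon)$ is independent of $(S,R)$. The $\nu$-density $f$ of $W$ and the function $\ell(w)=\mathbb E[e^{\mathrm i\varepsilon}\mid W=w]$ belong to $\mathcal M$ and are at least $c_0$.

**(A4)** $\varepsilon$ is independent of $(W,S,R)$ and has a fixed, positive, continuous density $p$. Its moments $\varphi_j=\mathbb Ee^{\mathrm ij\varepsilon}$ satisfy $\varphi_1=\ell\in(0,1)$ and $|\varphi_j|\le\ell^j$ for $j\ge1$.

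**(A5)** For $0<h\le1$, the kernel $K_h(x,x')$ is bounded in modulus by $Ch^{-k}$ and vanishes for $|x-x'|>Ch$. It satisfies $\int_{[0,1]^k}K_h(x,x')g(x')\,dx'=g(x)$ for all $x\in[0,1]^k$ and all polynomials $g$ of degree less than $\beta$. The kernel $L_\lambda$ is the Aitchison–Aitken product kernel, multiplied by $|\mathcal Z|$, with $0\le\lambda\le h^\beta$.

**(A6)** $\varepsilon$ is independent of $(W,S,R)$, and $\mathbb Ee^{\mathrm i\varepsilon}=\ell\ge c_0$. Given $(S,R)=(s,r)$, the covariate $W$ has a $\nu$-density $f_{sr}\ge c_0$.

Wrapped Cauchy and wrapped normal laws satisfy (A4), since their moments are $\ell^j$ and $\ell^{j^2}$. Von Mises laws have $\varphi_j=I_j(\kappa)/I_0(\kappa)$, and (A4) follows from the Turán inequality $I_{j-1}I_{j+1}\le I_j^2$ for modified Bessel functions. Under (A4), constants may depend on $p$. An example in (A5) is the kernel of the orthogonal projection onto piecewise polynomials on cubes of side $1/\lceil1/h\rceil$.

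### A.1 The kernel estimator

**Proof of Proposition 2.1.** Let $\hat G(w)$ be the sum in (3) divided by $n$, and let $\Gamma=\langle U,Q\rangle\ne0$. By (A3),

$$
\mathbb E\hat G(w)=\Gamma\int K_h(x,x')L_\lambda(z,z')\,(f\mu)(w')\,d\nu(w').
$$

The function $f\mu$ has bounded $\beta$-Hölder norm. Taylor's formula and (A5) give $|\mathbb E\hat G-\Gamma f\mu|\le C|\Gamma|h^\beta$. Since $\mathbb E|Q_{SR}|^2=1$, the variance of $\hat G(w)$ is at most $C/(nh^k)$.

For complex $z$ and $z'\ne0$ we have $1-\cos(\arg z-\arg z')\le2|z-z'|^2/|z'|^2$, with any convention for $\arg0$. Apply this with $z=\hat G(w)$ and $z'=\Gamma f(w)\mu(w)$. The argument of $z'$ is $m(w)+\arg\Gamma$, and its modulus is at least $c_0^2|\Gamma|$. Taking expectations and integrating over $w$ proves the result. ∎

### A.2 The information bound

We use the first Lebedev–Milin inequality (Duren, 1983, Section 5.1). For every finite complex sequence $(z_j)$, it states that

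$$
\int\exp\Big(2\,\mathrm{Re}\sum_{j\ge1}z_je^{\mathrm ij\theta}\Big)d\theta\le\exp\Big(\sum_{j\ge1}j|z_j|^2\Big). \tag{S1}
$$

**Lemma A.1.** *Let $\xi$ and $\xi'$ be the empirical distributions of two independent samples of uniform angles, of sizes $N_1$ and $N_2$. If $c_j\ge0$ are summable and $jc_j<\sqrt N$ for all $j\ge1$, then*

$$
\mathbb E\exp\Big(2\,\mathrm{Re}\sum_{j\ge1}c_j\xi_j\xi'_j\Big)\le\prod_{j\ge1}\Big(1-\frac{j^2c_j^2}{N}\Big)^{-1}.
$$

**Proof.** By dominated convergence we may assume that the sum is finite. Condition on $\xi$ and apply (S1) to each angle of the second sample, with $z_j=c_j\xi_j/N_2$. The conditional expectation is at most

$$
\exp\Big(\sum_j\frac{jc_j^2|\xi_j|^2}{N_2}\Big)=\mathbb E_G\exp\Big(2\,\mathrm{Re}\sum_j\sqrt{j/N_2}\;c_jG_j\xi_j\Big),
$$

where the $G_j$ are independent standard complex normal variables, with $\mathbb E|G_j|^2=1$. Now condition on $(G_j)$ and apply (S1) to each angle of the first sample. This gives the bound $\mathbb E_G\exp(\sum_jj^2c_j^2|G_j|^2/N)$. It equals the stated product, because the $|G_j|^2$ are standard exponential. ∎

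Assume (A4), and let the effects be independent with density $1+2\rho_*\cos\theta$, where $0\le\rho_*\le1/2$. Put $\Phi_i=a_{S_i}+b_{R_i}+\varepsilon_i$. For any number $n'$ of trials, let $q_{n'}$ be the density of $(\Phi_1,\dots,\Phi_{n'})$ given the labels.

Take an independent copy $(a',b')$ of the effects, and let $\xi$ and $\xi'$ be the empirical distributions of $(a_s-a'_s)$ and $(b_r-b'_r)$. Parseval's identity gives

$$
\int p(\theta-x)\,p(\theta-x')\,d\theta=\sum_{j\in\mathbb Z}|\varphi_j|^2e^{\mathrm ij(x-x')}.
$$

With $x=a_S+b_R$ and $x'=a'_S+b'_R$, the average of this nonnegative quantity over $(S,R)$ is $1+F$, where

$$
F=F(\xi,\xi')=2\,\mathrm{Re}\sum_{j\ge1}|\varphi_j|^2\xi_j\xi'_j .
$$

Hence $\mathbb E\int q_{n'}^2=\mathbb E(1+F)^{n'}\le\mathbb Ee^{n'F}$. By Jensen's inequality,

$$
\mathbb E\int q_{n'}\log q_{n'}\le\log\mathbb Ee^{n'F}. \tag{S2}
$$

Condition (A1) gives $\sqrt N\le n/2$, and so $\ell^2\le\tau/2$. Since $j\le2^{j-1}$,

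$$
\frac{jn|\varphi_j|^2}{\sqrt N}\le j\tau\ell^{2j-2}\le\tau^j . \tag{S3}
$$

**Proof of Proposition 2.2.** Take $\rho_*=0$. Consider the reference law under which the design has its true distribution and the responses are independent and uniform. For each $m$, the Kullback–Leibler divergence of the law of the data from this reference is $\mathbb E\int q_n\log q_n$, by translation invariance. The mutual information is at most the prior mean of these divergences. Now (S2), (S3) and Lemma A.1 give the first bound. The second follows by taking $x=\tau^2$ in

$$
-\sum_{j\ge1}\log(1-x^j)=\sum_{l\ge1}\frac{x^l}{l(1-x^l)}\le\frac{x}{1-x}\sum_{l\ge1}\frac1{l^2}.\qquad∎
$$

### A.3 The minimax rates

The first lemma reduces the lower bounds to a Fisher information, and the second bounds that information.

**Lemma A.2.** *Suppose that one observes $V$ and $(W_i,\,m(W_i)+\Phi_i)$, $i\le n$, with responses taken modulo $2\pi$. Let the $W_i$ be i.i.d. with law $\nu$ and independent of $(\Phi,V)$, whose law does not depend on $m$. Suppose that $\Phi$ has a smooth positive density $q$ given $V$, and put $J=\mathbb E\int|\nabla q|^2/q$. Then*

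$$
\inf_{\hat m}\sup_{m\in\mathcal M}\mathbb E\,D(\hat m,m)\ge c(1+J)^{-\alpha}.
$$

**Proof.** Let $h=1/\lceil(1+J)^{1/(2\beta+k)}\rceil$, and divide $[0,1]^k$ into $h^{-k}$ cubes with lower corners $x_l$. Fix a smooth $\psi\ne0$ with compact support in $(0,1)^k$ and integral zero. Put

$$
g_l(x,z)=c_1h^\beta\psi\{(x-x_l)/h\},\qquad m_\omega=\sum_l\omega_lg_l,\qquad\omega\in\{0,1\}^{h^{-k}}.
$$

For small $c_1$, every $m_\omega$ belongs to $\mathcal M$ and $|g_l|\le1$. A difference $\Delta=m_\omega-m_{\omega'}$ has mean zero and $|\Delta|\le1$. Therefore

$$
D(m_\omega,m_{\omega'})\ge\frac12\iint\big[1-\cos\{\Delta(w)-\Delta(w')\}\big]d\nu\,d\nu\ge\frac2{\pi^2}\int\Delta^2d\nu=ch^{2\beta+k}\sum_l|\omega_l-\omega'_l| .
$$

For $t\in\mathbb R^n$, differentiation along a segment and the Cauchy–Schwarz inequality give

$$
\int\{\sqrt{q(\theta)}-\sqrt{q(\theta-t)}\}^2d\theta\le\frac14\int\frac{(t\cdot\nabla q)^2}q .
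$$

Take $t_i=g_l(W_i)$. These variables are independent and centered, so the cross terms vanish on averaging. The squared Hellinger distance between neighboring hypotheses is thus at most $\frac14J\int g_l^2\,d\nu\le Cc_1^2$, which is below $1/4$ for small $c_1$.

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\omega$ has expected Hamming error at least $ch^{-k}$ for some $\omega$. Finally, $\sqrt D$ is a pseudometric. The hypothesis $m_{\hat\omega}$ nearest to $\hat m$ therefore satisfies $D(m_{\hat\omega},m_\omega)\le4D(\hat m,m_\omega)$, and the maximal risk is at least $ch^{2\beta}$. ∎

**Lemma A.3.** *Assume (A1) and (A4), and let $J=\mathbb E\int|\nabla q_n|^2/q_n$, with $q_n$ as in Section A.2.*

*(a) If $\tau\le1-\eta$, then $J\le C(1+n\rho_*^4)$.*

*(b) If $\rho_*=0$ and $\tau\to1$, then $J=o(n)$.*

**Proof.** Let $p_i$ be the density of $\Phi_i$ given $\Phi_1,\dots,\Phi_{i-1}$ and the first $i$ pairs of labels. It is a mixture of translates of $p$, so $\min p\le p_i\le\max p$. Its $j$th moment is $\varphi_jM_{ij}$, where $M_{ij}$ is the corresponding conditional expectation of $(u_{S_i}v_{R_i})^j$. By exchangeability of the trials and Parseval's identity,

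$$
J=n\,\mathbb E\int\frac{(\partial_\theta p_n)^2}{p_n}\le Cn\sum_{j\ge1}j^2|\varphi_j|^2\,\mathbb E|M_{nj}|^2 . \tag{S4}
$$

Exchangeability and Jensen's inequality show that $\mathbb E|M_{ij}|^2$ is nondecreasing in $i$. The inequality $x\log x-x+1\ge(x-1)^2/\{2\max(1,x)\}$ gives

$$
\sum_{j\ge1}|\varphi_j|^2|M_{ij}|^2=\frac12\int(p_i-1)^2\le(\max p)\int p_i\log p_i .
$$

Sum over $n<i\le n'$, and use the chain rule for relative entropy together with (S2). We obtain

$$
\sum_{j\ge1}|\varphi_j|^2\,\mathbb E|M_{nj}|^2\le\frac{\max p}{n'-n}\,\log\mathbb Ee^{n'F}. \tag{S5}
$$

*(a)* To absorb the factor $j^2$ in (S4), we compare with a slightly less noisy experiment. Choose a fixed $t>1$ so close to one that $t^5(1-\eta)<1$ and the function $\tilde p$ with moments $t^j\varphi_j$, $j\ge0$, is a positive continuous density. This is possible because $\|\tilde p-p\|_\infty\le2\sum_j(t^j-1)\ell^j\to0$ as $t\downarrow1$. Tildes denote quantities in the experiment with error density $\tilde p$.

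The density $p$ is the convolution of $\tilde p$ with the wrapped Cauchy density with moments $t^{-j}$. The original observations can thus be produced by adding independent noise to the new ones, so $\mathbb E|M_{nj}|^2\le\mathbb E|\tilde M_{nj}|^2$. Also, $j^2\le Ct^{2j}$. Combining (S4) with (S5) for $\tilde p$, with $n'=\lceil tn\rceil\le t^2n$, gives

$$
J\le C\log\mathbb Ee^{n'\tilde F}.
$$

The differences $a_s-a'_s$ and $b_r-b'_r$ are independent with density $1+2\rho_*^2\cos\theta$. Let $t'=t/(t-1)$. By (S1),

$$
\int(1+2\rho_*^2\cos\theta)^{t'}d\theta\le\int e^{2t'\rho_*^2\cos\theta}d\theta\le e^{t'^2\rho_*^4}.
$$

Write $\mathbb E_0$ for expectation under uniform differences. Hölder's inequality yields

$$
\log\mathbb Ee^{n'\tilde F}\le t^{-1}\log\mathbb E_0e^{tn'\tilde F}+t'(N_1+N_2)\rho_*^4 .
$$

Apply Lemma A.1 with $c_j=tn't^{2j}|\varphi_j|^2$. By (S3), $jc_j/\sqrt N\le(t^5\tau)^j$, so the first term is bounded. This proves (a).

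*(b)* It suffices to consider subsequences on which $N_1/n\to\kappa_1$ and $N_2/n\to\kappa_2$. Then $\sqrt{\kappa_1\kappa_2}=\ell^2\le1/2$, and both limits are positive. Let $\mathcal K(\xi)$ be the relative entropy of $\xi$ with respect to the uniform law. The functional $F$ is bounded and weakly continuous. Sanov's theorem and Varadhan's lemma (Dembo and Zeitouni, 1998, Theorems 6.2.10 and 4.3.1) give, for $\epsilon\ge0$ and $n'=\lceil(1+\epsilon)n\rceil$,

$$
\frac1n\log\mathbb Ee^{n'F}\to\Psi(\epsilon):=\max_{\xi,\xi'}\{(1+\epsilon)F(\xi,\xi')-\kappa_1\mathcal K(\xi)-\kappa_2\mathcal K(\xi')\}.
$$

We claim that the uniform pair is the only maximizer at $\epsilon=0$. First,

$$
F(\xi,\xi')\le\sum_{j\ge1}2^{1-j}\big(\kappa_1|\xi_j|^2+\kappa_2|\xi'_j|^2\big).
$$

Next, Gibbs' inequality states that $\mathcal K(\xi)\ge\int g\,d\xi-\log\int e^g$, with equality only if $\xi$ has density proportional to $e^g$. Take $g=2\,\mathrm{Re}\sum_{j\le j_0}\overline{\xi_j}e^{\mathrm ij\theta}/j$, apply (S1), and let $j_0\to\infty$. This gives $\mathcal K(\xi)\ge\sum_j|\xi_j|^2/j$. Hence $\Psi(0)=0$.

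Since $2^{1-j}<1/j$ for $j\ge3$, a maximizer has $\xi_j=0$ for $j\ge3$, and it gives equality in Gibbs' inequality with $j_0=2$. Its density is then both a trigonometric polynomial and a multiple of $e^g$. If $g$ were nonconstant, $e^g$ would have an essential singularity as a function of $e^{\mathrm i\theta}$. So $g$ is constant and $\xi$ is uniform. The same holds for $\xi'$, which proves the claim.

By compactness and upper semicontinuity, maximizers $(\xi^\epsilon,\xi'^\epsilon)$ converge to the uniform pair as $\epsilon\downarrow0$. Thus $\Psi(\epsilon)\le\epsilon F(\xi^\epsilon,\xi'^\epsilon)=o(\epsilon)$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ in (S5) shows that its left side tends to zero. The terms of the series in (S4) are bounded by $j^2\ell^{2j}$, so dominated convergence gives $J/n\to0$. ∎

**Proof of Theorem 2.1.** *Upper bounds.* For the pooled estimator, (2) gives $|\langle U,Q\rangle|\ge\rho^2$. The upper bounds in (i) and (iv) follow from Proposition 2.1 if $n\rho^4\ge1$, and from $D\le1$ otherwise. The upper bound in (ii), and sufficiency in (iii), follow from Theorem 3.1, which is proved independently below.

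*Lower bounds.* Take $f\equiv1$. Zero effects satisfy (2) for every $\rho$ and give $J=n\int(\partial_\theta p)^2/p$. Lemma A.2 then yields $\mathcal R_n(\rho)\ge cn^{-\alpha}$. This completes (ii), and also (i) and (iv) when $\rho>1/4$.

For $\rho\le1/4$, use the random effects of Section A.2 with $\rho_*=2\max(\rho,n^{-1/4})$. In case (i), $N\ge\ell^4n^2$ implies $\min(N_1,N_2)\ge\ell^4n$. Hence $\min(N_1,N_2)\ge n^{2/3}$ in both (i) and (iv), for large $n$. The cosine of each effect has mean $\rho_*$. By Hoeffding's inequality, (2) fails with probability at most

$$
2\exp(-n^{2/3}\rho_*^2/8)\le2\exp(-n^{1/6}/2)=o(n^{-\alpha}).
$$

Since $D\le1$, it suffices to bound the risk under these random effects.

For (i), apply Lemma A.2 with $V$ equal to the labels. Lemma A.3(a) gives $J\le C(1+n\rho^4)$, as required.

For (iv), the labels are unobserved, and we let $V$ be the effects. Given $V$, the $\Phi_i$ are i.i.d. Their density is at least $\min p$ and has moments $\varphi_j(N_1^{-1}\sum_su_s^j)(N_2^{-1}\sum_rv_r^j)$. Parseval's identity gives

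$$
J\le Cn(\rho_*^2+N_1^{-1})(\rho_*^2+N_2^{-1})\le C(1+n\rho^4),
$$

and Lemma A.2 applies again.

Finally, suppose that $\liminf\tau\le1$. Along some subsequence, either $\tau$ is bounded by a constant below one or $\tau\to1$. Lemma A.3 with $\rho_*=0$ gives $J=o(n)$ in both cases. By Lemma A.2, $n^\alpha\mathcal R_n(0)\to\infty$ along that subsequence. This proves necessity in (iii). ∎

### A.4 The selected weights

**Lemma A.4.** *Let $(S_i,R_i,y_i)$, $i\le n_1$, be i.i.d. with uniform labels, where $n/2\le n_1\le n$ and $N_1,N_2\le n$. Suppose that $\mathbb E[y\mid S,R]=\gamma u_Sv_R$ and $\mathbb E[|y|^2\mid S,R]\le\sigma^2$, with*

$$
\frac{|\gamma|}\sigma\ge c,\qquad\frac{n_1|\gamma|^2}{\sigma^2\sqrt N}\ge1+\frac\eta2 .
$$

*Then a nonzero multiple $\tilde P$ of the matrix (4), with a deterministic factor that does not depend on the effects, satisfies*

$$
\mathbb E|\langle\tilde P,U\rangle-1|^2\le\frac{C\log^4n}n,\qquad\mathbb E\|\tilde P\|^2\le C. \tag{S6}
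$$

*The same multiple of $P^{\rm col}$ also satisfies (S6).*

**Proof.** Dividing each $y_i$ by $\gamma u_{S_i}v_{R_i}$ divides $P_{sr}$ by $\gamma|\gamma|^{T-1}u_sv_r$. We may therefore assume that $\gamma=u_s=v_r=1$ and $\sigma\le1/c$. Put $\theta=\sigma^2/(n_1-T)$ and $\zeta=(1+\eta/4)^{-1}$. For large $n$,

$$
\theta\le C/n,\qquad\theta\sqrt N\le\zeta,\qquad\zeta^T\le n^{-2}.
$$

*Expansion.* Consider a path with vertices $0,\dots,T$, in which edge $t$ joins $t-1$ to $t$. A labeling $x$ assigns a subject to each even vertex and a room to each odd vertex. It thereby assigns a pair $x_t=(s,r)$ to each edge $t$. Define $\tilde P_{sr}$ as the average of

$$
\prod_{t=1}^TN\,y_{i_t}^{[t]}\,\mathbb I\{(S_{i_t},R_{i_t})=x_t\}
$$

over sequences of distinct indices and over labelings with end labels $s$ and $r$. Here $y^{[t]}=y$ for odd $t$, and $y^{[t]}=\bar y$ for even $t$. Then $\tilde P$ is a fixed multiple of $P$, and $\mathbb E\tilde P=U$.

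The quantity $|\langle\tilde P,U\rangle|^2$ is an average over two index sequences and two unrestricted labelings $x,x'$, on two copies of the path. The quantity $\|\tilde P\|^2$ is the same average with the extra factor $N\,\mathbb I\{\text{the end labels agree}\}$.

Two index sequences determine the *matching* $\{(t,t'):i_t=i'_{t'}\}$. A given matching of size $j$ arises from a fraction at most $(n_1-T)^{-j}$ of all pairs of sequences. On taking expectations, an unmatched trial contributes $1$. A matched trial contributes at most $\sigma^2N\,\mathbb I\{x_t=x'_{t'}\}$ in modulus.

For each matched pair of edges, draw one *link* between their subject vertices and another between their room vertices. In the case of $\|\tilde P\|^2$, add two boundary links, one between the two vertices $0$ and one between the two vertices $T$. Each subject link then carries the factor $N_1\mathbb I\{\text{equal labels}\}$, and each room link carries $N_2\mathbb I\{\text{equal labels}\}$.

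Every vertex meets at most two links, so the links form disjoint paths and cycles. The cycles have even length, since every link joins the two copies. Averaging over labelings gives $1$ for a path, $N_1$ for a subject cycle and $N_2$ for a room cycle. A matching of size $j$ with $k_1$ subject cycles and $k_2$ room cycles thus contributes at most

$$
\theta^jN_1^{k_1}N_2^{k_2}. \tag{S7}
$$

*Blocks.* A cycle of length two without a boundary link comes from two matched pairs of the form $(t,t')$ and $(t+1,t'\pm1)$. Join two pairs whenever they form such a cycle. This divides the matching into *blocks*. Within a block the sign is constant, because the matching is injective. There are therefore at most $2T^2$ possible blocks of each size $l$.

A block of size $l$ contains $l-1$ cycles of length two, alternately of subject and room type. Its share of (S7) is at most

$$
\theta\max(1,\theta n)\,(\theta^2N)^{\lfloor(l-1)/2\rfloor}\le Cn^{-1}\zeta^l .
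$$

Put $\epsilon_n=2T^2Cn^{-1}\sum_{l\ge1}\zeta^{l/2}=O(T^2/n)$. This bounds the sum of the shares of all possible blocks, even if $\zeta$ is replaced by $\zeta^{1/2}$.

*First bound in (S6).* A matching with $b$ blocks has $2b$ links outside its cycles of length two. They form at most $\lfloor b/2\rfloor$ further cycles, and each such cycle contributes a factor at most $n$. The empty matching contributes at most $1=|\mathbb E\langle\tilde P,U\rangle|^2$. Since $n\epsilon_n^2\to0$, the variance is at most

$$
\sum_{b\ge1}\epsilon_n^b\,n^{\lfloor b/2\rfloor}=O(T^4/n).
$$

*Second bound in (S6).* A boundary link lies in a cycle of length two exactly when the matching contains $(1,1)$ or $(T,T)$, respectively. Call the block containing such a pair *anchored*. If one block contains both pairs, the matching is the identity, and it contributes at most $Cn\zeta^T\le C$.

In every other case, an anchored block is determined by its size $l$ and the end at which it is anchored. Together with its boundary cycle, it contributes at most $C\zeta^l$. If there are $b$ unanchored blocks, then $2b+2$ links lie outside the cycles of length two. There are two cases.

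- If $j<T$, consider the first unmatched edge of the first path. Its initial vertex meets exactly one link, which lies on no cycle. There are thus at most $\lfloor(2b+1)/4\rfloor=\lfloor b/2\rfloor$ further cycles.
- If $j=T$, there are at most $\lfloor b/2\rfloor+1$ further cycles. The block sizes add up to $T$, so the extra factor $n\le\zeta^{-T/2}$ is absorbed by replacing $\zeta$ with $\zeta^{1/2}$ in all shares.

Consequently,

$$
\mathbb E\|\tilde P\|^2\le C+\Big(1+C\sum_{l\ge1}\zeta^{l/2}\Big)^2\sum_{b\ge0}\epsilon_n^b\,n^{\lfloor b/2\rfloor}\le C .
$$

*Color coding.* The matrix $G_{\{1,\dots,T\}}$ is the sum (4) restricted to sequences with distinct colors. Given the data, $(T^T/T!)\,G_{\{1,\dots,T\}}$ therefore has mean $P$. In the expansion of its second moment, each term above is multiplied by a number in $[0,e^{2T}]$. We bounded all terms in modulus, so its normalized version has mean squared norm at most $Ce^{2T}$. The average over $\lceil ne^{2T}\rceil$ colorings thus differs from $\tilde P$ by at most $C/n$ in mean squared norm, and (S6) is preserved. ∎

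**Proof of Theorem 3.1.** The net $\mathcal G$ is finite by the Arzelà–Ascoli theorem and does not depend on $n$. The running time is therefore polynomial.

For $g\in\mathcal G$, put $\gamma_g=\mathbb E[\mu(W)\overline{g(W)}]$ and $\Gamma_g=\langle U,Q^g\rangle$. We have $c_0\le|g|\le1$ and $|\gamma_g|\le1$. Let $g_0$ be a net point nearest to $\mu$. Its scores have the conditional moments in Lemma A.4, with $\gamma=\gamma_{g_0}$ and $\sigma^2=\mathbb E|g_0(W)|^2$. Projecting $\mu$ onto $g_0$ gives

$$
|\gamma|^2/\sigma^2\ge\mathbb E|\mu|^2-\mathbb E|\mu-g_0|^2\ge(1-\eta/10)\,\mathbb E\ell^2 .
$$

In particular $|\gamma|\ge c$. Since $n_1\ge(1-\eta/10)n$ and $(1+\eta)(1-\eta/10)^2\ge1+\eta/2$, the lemma applies. Let $\tilde P$ be the resulting multiple of $P^{\rm col}$ for $g_0$.

Given the first part and the colorings, $t_g$ has mean $\gamma_g\Gamma_g$ and variance at most $1/n_2$. Hence $\Delta=\max_g|t_g-\gamma_g\Gamma_g|$ has conditional second moment at most $C/n$. By (S6) and Markov's inequality, the event

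$$
\Omega=\big\{|\langle\tilde P,U\rangle|\ge1/2,\ \ \Delta\|\tilde P\|\le|\gamma|/8\big\}
$$

has probability at least $1-C\log^4n/n$. On $\Omega$,

$$
|\Gamma_{\hat g}|\ge|\gamma_{\hat g}\Gamma_{\hat g}|\ge|\gamma\Gamma_{g_0}|-2\Delta\ge\frac{|\gamma|}{4\|\tilde P\|}.
$$

Together with (S6), this also gives the probability bound in Remark 3.1. Apply Proposition 2.1 to the third part, conditionally on everything else. We obtain

$$
\mathbb E\,D(\hat m,m)\le Ch^{2\beta}+\frac{C\,\mathbb E\|\tilde P\|^2}{nh^k}+\frac{C\log^4n}n\le Cn^{-\alpha},
$$

because $\alpha<1$. ∎

### A.5 Confounded covariates

**Proof of Theorem 4.1.** The sum in Step 1 is the Fejér kernel, which takes values in $[0,d]$. After that step, the errors therefore have a density $p_0\in\mathcal P$ with first moment $\ell_0=(1-1/d)^2\ell$. Put $\vartheta_0=(m,p_0)$ and $\Lambda(\vartheta)=\mathcal L_n(\vartheta)/\mathcal L_n(\vartheta_0)$.

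The $\delta$-entropy of $\mathcal M$ in the supremum norm is $O(\delta^{-k/\beta})$ (Kolmogorov and Tikhomirov, 1959), and $\mathcal P$ is a bounded set of fixed dimension. Hence $\log|\mathcal N|\le Cn\delta^2$.

By translation of $(a',b')$, the value of $\mathcal L_n(\vartheta)$ depends on the design and the errors but not on the true effects. Keeping the densities $f_{sr}$ fixed, we may thus take the effects to be independent and uniform, and independent of everything else. Then $\mathcal L_n(\vartheta_0)$ is the true density of the responses given the design. Let $\mathcal F_i$ be generated by the first $i$ observed trials, and put

$$
U_i=\mathbb E[U\mid\mathcal F_i],\qquad V_n=\sum_{i=0}^{n-1}\|U_i\|^2 .
$$

*Separation.* Fix $\vartheta=(m',p')$. Its predictive density for $\Theta_i$ is $p_i^\vartheta=\mathcal L_i(\vartheta)/\mathcal L_{i-1}(\vartheta)$. The first trigonometric moment of this density is $e^{\mathrm im'(W_i)}M'_{S_iR_i}$, for some $\mathcal F_{i-1}$-measurable matrix $M'$. For $\vartheta_0$, that matrix is $\ell_0U_{i-1}$.

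If two densities have first moments at distance $\Delta$, their $L^1$ distance is at least $\Delta$. Their Hellinger affinity is then at most $1-\Delta^2/8$. Moreover, orthogonal projection shows that, for all complex $z$ and $z'$,

$$
\int|ze^{\mathrm im}-z'e^{\mathrm im'}|^2d\nu\ge|z|^2\Big(1-\Big|\int e^{\mathrm i(m-m')}d\nu\Big|^2\Big)\ge|z|^2D(m',m).
$$

Average over $W_i$, using $f_{sr}\ge c_0$, and then over the labels. With $c_2=c_0\ell_0^2/8$, this gives

$$
\mathbb E\Big[\big(p_i^\vartheta/p_i^{\vartheta_0}\big)^{1/2}\,\Big|\,\mathcal F_{i-1}\Big]\le\exp\{-c_2\|U_{i-1}\|^2D(m',m)\}.
$$

Iterating, $\mathbb E[\Lambda(\vartheta)^{1/2}\exp\{c_2V_nD(m',m)\}]\le1$. By Markov's inequality and a union bound, with probability at least $1-e^{-n\delta^2}$,

$$
\tfrac12\log\Lambda(\vartheta)+c_2V_nD(m',m)\le Cn\delta^2\qquad\text{for all }\vartheta\in\mathcal N. \tag{S8}
$$

*Approximation.* Let $\vartheta_1\in\mathcal N$ be within $\delta$ of $\vartheta_0$. The members of $\mathcal P$ are uniformly Lipschitz and bounded below. For fixed effects and design, the chi-squared divergence between the laws of one response under $\vartheta_0$ and $\vartheta_1$ is thus at most $C\delta^2$. Joint convexity of $(x,y)\mapsto x^2/y$ gives

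$$
\mathbb E\,\Lambda(\vartheta_1)^{-1}=\mathbb E\int\frac{\mathcal L_n(\vartheta_0)^2}{\mathcal L_n(\vartheta_1)}\le(1+C\delta^2)^n .
$$

Hence $\max_{\mathcal N}\log\Lambda\ge-Cn\delta^2$ with probability at least $1-e^{-n\delta^2}$. Combining this with (S8),

$$
\mathbb P\{V_nD(\hat m,m)\le Cn\delta^2\}\ge1-2e^{-n\delta^2}. \tag{S9}
$$

*Size of $V_n$.* Let $n_1=\lceil(1-\eta/10)n\rceil$. Apply Lemma A.4, conditionally on the effects, to the scores $y_i=e^{\mathrm i\{\Theta_i-m(W_i)\}}$, with $\gamma=\ell_0$ and $\sigma=1$. Its hypotheses hold by the choice of $d$. These scores involve the true $m$, but they are used only in the analysis.

The matrix $\tilde P$ is $\mathcal F_{n_1}$-measurable, so $\langle\tilde P,U_i\rangle-1$, $i\ge n_1$, is a martingale. By Doob's inequality and (S6), with probability at least $1-C\log^4n/n$,

$$
\|\tilde P\|\,\|U_i\|\ge|\langle\tilde P,U_i\rangle|\ge1/2\qquad\text{for all }n_1\le i<n .
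$$

On this event, $V_n\ge(n-n_1)/(4\|\tilde P\|^2)$. Using (S9), (S6) and $D\le1$, we conclude that

$$
\mathbb E\,D(\hat m,m)\le C\delta^2\,\mathbb E\|\tilde P\|^2+\frac{C\log^4n}n+2e^{-n\delta^2}\le Cn^{-\alpha}.\qquad∎
$$
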